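\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\bbR}{\mathbb{R}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\relint}[1]{\mathrm{int}(#1)}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\begin{document}
\title{A Short Proof That a Vector Flow Attains the Capacity of a Discrete Memoryless Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a discrete memoryless channel can be computed by following a vector flow on the simplex of input distributions. The main theorem of Beretta, Chiarot, Cin\`a and Pelillo states that, for every channel with finite alphabets, each strictly positive input distribution starts a unique trajectory, and that this trajectory converges to an optimal input distribution. This paper gives a short, self-contained proof. The limit is named in advance, as a maximizer of the mutual information over the closure of the trajectory. With this choice, three substitutions in one classical inequality for the relative entropy give global existence, optimality and convergence. No preliminary study of the objective along the flow is needed, and neither are optimality conditions or a separate treatment of zero transition probabilities. The proof applies to every continuous concave function on the simplex whose gradient is locally Lipschitz in the interior.
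\end{abstract}

\begin{IEEEkeywords}
Capacity, convex optimization, discrete memoryless channel, ODE, optimal input distribution, relative entropy, vector flow.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} highest rate of reliable communication over a discrete memoryless channel (DMC) is the maximum of a concave function, the mutual information, over the input distributions \cite{shannon}. The standard way to find this maximum is the iteration of Arimoto \cite{arimoto} and Blahut \cite{blahut}, known as the Blahut-Arimoto algorithm (BAA).

Beretta, Chiarot, Cin\`a and Pelillo \cite{bccp} proposed an ordinary differential equation (ODE) of replicator type as a continuous-time counterpart of the BAA; see also the later journal article \cite{bp}. Their main result \cite[Thm.~6]{bccp} is that every strictly positive initial distribution determines a unique trajectory, which converges to an optimal input distribution. Two features make this delicate. The optimal distribution need not be unique, so convergence of the values does not by itself give convergence of the trajectory. Moreover, if some transition probabilities vanish, the gradient of the mutual information can be unbounded near the boundary of the simplex.

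The shortest route to such results that we know of uses the relative entropy between a fixed point and the current state. It appears in Arimoto's analysis of the BAA \cite{arimoto} and, in a general form, in the work of Csisz\'ar and Tusn\'ady \cite{ct}. It is also a standard tool for replicator dynamics \cite{la,hs}. For flows, the closest work is that of Alvarez, Bolte and Brahic \cite{abb}, who treat a large class of Riemannian gradient flows, for objectives that are differentiable across the boundary. This route has several stages: one shows that the solution is global, studies the values of the objective along it, extracts a cluster point, and finally shows that the whole trajectory tends to that point.

This paper shortens that argument by a different choice of the fixed point. We take \emph{a maximizer of the objective over the closure of the trajectory}. Such a point is available before anything is known about the trajectory, even that it exists for all times. By definition it is at least as good as every point visited, and it is approached arbitrarily closely. These are the only two properties that the relative entropy argument needs. The whole theorem then follows from a single differentiation. The inequality that we use is classical (cf.\ \cite[Eq.~(24)]{abb}); our contribution is the choice of the point and the resulting proof.

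Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} recalls the capacity problem. The proof is in Section~\ref{sec:flows}, for a general concave objective, and Section~\ref{sec:capacity} specializes it to the mutual information. Section~\ref{sec:discussion} compares it with earlier arguments, and Section~\ref{sec:conclusion} concludes. Two textbook inequalities are verified in the Appendix.

\section{Notations}\label{sec:notation}
\noindent Logarithms are natural, $0\ln 0=0$, and $[n]=\{1,\dots,n\}$. We write $\Delta_n$ for the set of probability vectors in $\bbR^n$, $\vec e_1,\dots,\vec e_n$ for its vertices, and $\relint{\Delta_n}$ for the set of its points with all entries positive. A dot over a letter denotes a time derivative, and $\partial_i=\partial/\partial z_i$.

For $\vec v\in\Delta_n$ and $\vec z\in\relint{\Delta_n}$, the \emph{relative entropy} is
\begin{equation*}
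 \KL{\vec v}{\vec z}=\sum_{i:\,v_i>0}v_i\ln\frac{v_i}{z_i}.
\end{equation*}
It satisfies (see the Appendix)
\begin{equation}\label{eq:gibbs}
 \KL{\vec v}{\vec z}\geq\sum_{i=1}^n\bigl(\sqrt{v_i}-\sqrt{z_i}\,\bigr)^2\geq0 .
\end{equation}
Hence, for any fixed $\vec v\in\Delta_n$,
\begin{equation}\label{eq:iff}
 \KL{\vec v}{\vec z}\to0\quad\text{if and only if}\quad\vec z\to\vec v .
\end{equation}
Here ``only if'' follows from \eqref{eq:gibbs}, and ``if'' follows term by term from the definition.

\section{Problem formulation}\label{sec:problem}
\noindent Consider a DMC with $n$ inputs and $m$ outputs, in which input $i$ produces output $j$ with probability $p(j|i)$. As in \cite{bccp}, outputs that never occur are deleted, so for each $j$ there is an $i$ with $p(j|i)>0$. No other restriction is placed on the channel.

An input distribution $\vec z\in\Delta_n$ induces the output probabilities $q_j(\vec z)=\sum_i p(j|i)z_i$. The mutual information between input and output is
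\begin{equation}\label{eq:I}
 I(\vec z)=\sum_{i=1}^n c_iz_i-\sum_{j=1}^m q_j(\vec z)\ln q_j(\vec z),
\end{equation}
where $c_i=\sum_{j=1}^m p(j|i)\ln p(j|i)$. The \emph{capacity} is $C=\max_{\vec z\in\Delta_n}I(\vec z)$, and any maximizer is called an \emph{optimal input distribution}.

\section{Maximizing vector flows}\label{sec:flows}
\subsection{The flow}
\noindent Let $\Omega\subset\bbR^n$ be an open set containing $\relint{\Delta_n}$, and let $f\colon\Delta_n\cup\Omega\to\bbR$ have a locally Lipschitz gradient in $\Omega$. The set $\Omega$ need not contain any boundary point of the simplex. We study the ODE
\begin{equation}\label{eq:ode}
 \dot z_i=z_i\Bigl[\partial_if(\vec z)-\sum_{k=1}^n z_k\,\partial_kf(\vec z)\Bigr],\qquad i\in[n].
\end{equation}
A \emph{trajectory} is a solution defined on $[0,+\infty)$.

The only result that we quote is the Picard-Lindel\"of theorem with its continuation statement \cite[Ch.~2]{teschl}. Let $U$ be a relatively open subset of an affine subspace of $\bbR^n$, and let $\vec F$ be a locally Lipschitz vector field on $U$, parallel to that subspace. For each $\vec y\in U$, the problem $\dot{\vec z}=\vec F(\vec z)$, $\vec z(0)=\vec y$ has a \emph{maximal solution} $\vec z\colon[0,T)\to U$, with $0<T\leq+\infty$, of which every other forward solution in $U$ is a restriction. If $T<+\infty$, then no compact subset of $U$ contains $\vec z([0,T))$.

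If $f$ is concave on $\Delta_n$, it lies below its tangent planes (see the Appendix): for $\vec z\in\relint{\Delta_n}$ and $\vec v\in\Delta_n$,
\begin{equation}\label{eq:tangent}
 \nabla f(\vec z)\cdot(\vec z-\vec v)\leq f(\vec z)-f(\vec v).
\end{equation}

\subsection{Existence and convergence}
\begin{theorem}[Concave maximization]\label{thm:concave}
Let $f$ be continuous and concave on $\Delta_n$, with a locally Lipschitz gradient in an open set $\Omega\supset\relint{\Delta_n}$. For every $\vec y\in\relint{\Delta_n}$, the ODE \eqref{eq:ode} has exactly one trajectory with $\vec z(0)=\vec y$. It stays in $\relint{\Delta_n}$ and converges, as $t\to+\infty$, to a maximizer of $f$ over $\Delta_n$.
\end{theorem}
\begin{IEEEproof}
On $\relint{\Delta_n}$ the right-hand sides of \eqref{eq:ode} are locally Lipschitz and add up to zero. So there is a maximal solution $\vec z\colon[0,T)\to\relint{\Delta_n}$ starting at $\vec y$. The closure $K$ of $\vec z([0,T))$ is a compact subset of $\Delta_n$. Choose
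\begin{equation*}
 \vec w\in\operatorname*{arg\,max}_{\vec x\in K}f(\vec x).
\end{equation*}
For every $\vec v\in\Delta_n$, using \eqref{eq:ode}, then \eqref{eq:tangent}, then the choice of $\vec w$,
\begin{align}
 \frac{d}{dt}\KL{\vec v}{\vec z}
 &=-\sum_{i=1}^n v_i\frac{\dot z_i}{z_i}
 =\nabla f(\vec z)\cdot(\vec z-\vec v)\notag\\
 &\leq f(\vec z)-f(\vec v)\leq f(\vec w)-f(\vec v).\label{eq:key}
\end{align}
The last expression does not depend on $t$. We now make three choices of $\vec v$.

\emph{Existence: $\vec v=\vec e_i$.} Since $\KL{\vec e_i}{\vec z}=-\ln z_i$, integrating \eqref{eq:key} gives $z_i(t)\geq y_i\,e^{-t[f(\vec w)-f(\vec e_i)]}$. If $T$ were finite, the solution would thus remain in a compact subset of $\relint{\Delta_n}$. Hence $T=+\infty$. The trajectory is unique because the vector field is Lipschitz in a neighborhood in $\bbR^n$ of each point $\vec z(t)$, so no solution can branch off from it.\footnote{This argument does not depend on how the vector field is defined outside $\Omega$. In particular, uniqueness also holds for the continuous extension to $\Delta_n$ considered in \cite[App.~A]{bccp}.}

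\emph{Optimality: $\vec v$ arbitrary.} If $f(\vec v)>f(\vec w)$, then \eqref{eq:key} forces $\KL{\vec v}{\vec z(t)}\to-\infty$, contrary to \eqref{eq:gibbs}. So $\vec w$ maximizes $f$ over $\Delta_n$.

\emph{Convergence: $\vec v=\vec w$.} By \eqref{eq:key}, the function $t\mapsto\KL{\vec w}{\vec z(t)}$ is nonincreasing. Its infimum is $0$, by \eqref{eq:gibbs} and \eqref{eq:iff}, because $\vec w$ lies in the closure of the trajectory. So it tends to $0$, and $\vec z(t)\to\vec w$ by \eqref{eq:iff}.
\end{IEEEproof}

\section{Computing the capacity}\label{sec:capacity}
\noindent The flow of \cite{bccp} is \eqref{eq:ode} with the objective \eqref{eq:I}:
\begin{equation}\label{eq:odeI}
 \dot z_i=z_i\Bigl[\partial_iI(\vec z)-\sum_{k=1}^n z_k\,\partial_kI(\vec z)\Bigr],\qquad i\in[n].
\end{equation}
The following is \cite[Thm.~6]{bccp}, with the same hypotheses.

\begin{theorem}[Attaining capacity]\label{thm:capacity}
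Consider any DMC as in Section~\ref{sec:problem} and any $\vec y\in\relint{\Delta_n}$. The ODE \eqref{eq:odeI} has exactly one trajectory with $\vec z(0)=\vec y$, and this trajectory converges to an optimal input distribution as $t\to+\infty$.
\end{theorem}
\begin{IEEEproof}
Each $q_j$ is linear and $s\mapsto-s\ln s$ is continuous and concave on $[0,1]$, so $I$ is continuous and concave on $\Delta_n$. On $\Omega=(0,+\infty)^n$ each $q_j$ is positive, so $I$ is smooth there. Theorem~\ref{thm:concave} applies.
\end{IEEEproof}

Since $I(\vec e_i)=0$ and $I(\vec w)=C$, the bound found in the existence step reads $z_i(t)\geq y_i\,e^{-Ct}$. In words, no input probability decays at an exponential rate greater than the capacity.

\section{Discussion}\label{sec:discussion}
\noindent The proof in \cite{bccp} keeps the trajectory away from the singularities of $\nabla I$ by building a barrier for each output probability. It then uses $I$ as a Lyapunov function, shows that the limit is stationary, and determines the signs of the multipliers in order to verify the Karush-Kuhn-Tucker conditions. None of these steps occurs above, because the gradient is never evaluated at the limit or at any boundary point. Also, \cite[Lemma~1]{bccp} infers the existence of the limit from the Lyapunov property and compactness alone. That inference fails for gradient flows in general (see \cite{pdm} and \cite[Sec.~3.1]{abb}), so an argument such as our convergence step is needed there. These remarks concern the December 2023 text; we have not been able to consult the proofs in \cite{bp}.

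The more demanding comparison is with the relative entropy argument of \cite{arimoto,abb}. The results of \cite{abb} cover many more geometries than ours, but they assume $f\in C^1(\bbR^n)$. This excludes, for instance, the noiseless channel, where $\partial_iI=-1-\ln z_i$. The method can nevertheless be adapted to \eqref{eq:odeI}. Even when it is reduced to this case, it contains two stages that the present proof does without.

\begin{itemize}
\item \emph{A preliminary study of the values.} A cluster point $\vec w$ can serve as the fixed point only once $f(\vec w)\geq f(\vec z(t))$ is known for all $t$. One way to get this is a second differentiation, showing that $f$ increases along the flow, as in \cite[Eq.~(22)]{abb}. Another is to integrate first against an auxiliary maximizer and deduce that a cluster point is optimal, as in \cite{arimoto}. Here the inequality holds by the definition of $\vec w$.

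\item \emph{A separate argument for global existence.} Cluster points at infinity make sense only after $T=+\infty$ has been proved. In \cite[Thm.~4.1]{abb} that proof uses the boundedness of $\nabla f$ along the solution. Our $\vec w$ is defined whether or not $T$ is finite, and global existence is the case $\vec v=\vec e_i$ of the same inequality \eqref{eq:key}.
\end{itemize}

The final step, in which a nonincreasing relative entropy with infimum zero forces convergence, is taken from those earlier arguments. We do not know of an earlier use of a maximizer over the closure of the trajectory for this purpose.

\section{Conclusion}\label{sec:conclusion}
\noindent For every DMC and every strictly positive initial distribution, the flow \eqref{eq:odeI} has a unique trajectory, which converges to an optimal input distribution. Once the best point in the closure of the trajectory has been singled out, the theorem reduces to the inequality \eqref{eq:key}. The only properties of the mutual information that enter are continuity and concavity on the simplex, and smoothness in its interior.

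\appendices
\section{Proofs and computations}
\begin{IEEEproof}[Proof of \eqref{eq:gibbs}]
For $v_i>0$, the inequality $\ln s\leq s-1$ at $s=\sqrt{z_i/v_i}$ gives $v_i\ln(v_i/z_i)\geq2v_i-2\sqrt{v_iz_i}$. The right-hand side vanishes when $v_i=0$. Summing over $i$,
\begin{equation*}
 \KL{\vec v}{\vec z}\geq2-2\sum_{i=1}^n\sqrt{v_iz_i}=\sum_{i=1}^n\bigl(\sqrt{v_i}-\sqrt{z_i}\,\bigr)^2 ,
\end{equation*}
since the entries of $\vec v$ and of $\vec z$ each add up to one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:tangent}]
For $0<s\leq1$, concavity gives $f(\vec z+s(\vec v-\vec z))-f(\vec z)\geq s\,[f(\vec v)-f(\vec z)]$. Divide by $s$ and let $s\to0$. Differentiability is used only at the interior point $\vec z$.
\end{IEEEproof}

\end{document}
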